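# Incentive Design with Arbitrarily Deep Thinkers: The High-Cognition Limit of Crowdsourcing Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *cognitive hierarchy* model of crowdsourcing, equal reward sharing can lead workers to the Nash equilibrium as their average cognitive level $\tau$ grows. This suggests that fully rational mechanism design describes the limit $\tau\to\infty$. We show that it does not, and we identify the correct limit. We consider $N\ge2$ risk-neutral workers with finitely many independent private types and nonnegative rewards. A requester fixes a finite mechanism, independent of $\tau$, to obtain an assignment that depends on the types only. For every assignment rule that admits strict incentives, we characterize the budgets and expected rewards that she can attain, up to an arbitrarily small slack. Two things change from the Nash benchmark: the budget constraint applies only to each *pair* of workers, and expected rewards are only $1/N$ of the wages needed for incentives. Hiring $N$ identical workers with cost $c$ therefore takes an expected total reward of $c$ and a budget of $2c$, instead of $Nc$ for both. Neither amount can be improved. With two workers, cognitive hierarchy gives no relief from the budget constraint, so equilibrium impossibility results for bilateral trade with finitely many types carry over to the limit.

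## I. Introduction

### A. Motivations

A crowdsourcing *requester* announces a reward rule, and *workers* decide whether and how to contribute. Such rules are usually designed for a *fully rational* (FR) model, in which the workers play a Nash equilibrium. The *cognitive hierarchy* (CH) theory [2] provides a *bounded rational* (BR) alternative. A level-0 worker randomizes, and a level-$k$ worker best responds to the levels below his own. The levels follow a Poisson distribution with mean $\tau$.

Shao, Cheung, and Huang [1] brought this theory to multimedia crowdsourcing. They considered rewards that are shared equally among the workers of a task. For homogeneous workers who all participate at the equilibrium, they proved that CH behavior converges to the Nash equilibrium as $\tau\to\infty$. Their simulations show the requester's gain from bounded rationality shrinking as $\tau$ rises. They inferred that the FR literature on incentive design is a good approximation when workers reason deeply enough.

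This inference concerns all mechanisms, while their theorem concerns one. There is a reason to doubt it. However large $\tau$ is, the median worker overlooks about half of the population, and every worker of positive level believes that he is the deepest thinker present. A requester who paid only the deepest thinker would make $N$ promises and keep one.

It is not clear that she can do so. She does not observe levels and may not know $\tau$. Moreover, a finite mechanism has a fixed number of messages, while the number of relevant levels grows without bound. This leads to three questions:

- What can one finite mechanism achieve for all large $\tau$?
- How far is this from the FR benchmark?
- Does any equilibrium constraint survive in the limit?

### B. Contributions

We answer these questions for finite mechanisms, finitely many independent private types, and nonnegative rewards. Budgets and rewards are attained up to an arbitrarily small slack.

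- *Characterization of the limit:* We give linear conditions that are necessary for implementing a type-dependent assignment rule as $\tau\to\infty$. They are also sufficient whenever the rule admits strict incentives (Theorem 1). They impose the budget pair by pair and divide expected rewards by $N$.

- *One mechanism for all hierarchies:* Our *ring mechanism* attains these bounds for every level distribution in which no single level has much mass. In contests where workers choose their own tasks, a simpler version achieves the factor $1/N$ for any common level-0 behavior, provided that ties are broken by a common priority order (Theorem 2).

- *Exact gap from the FR benchmark:* For identical workers who are all hired, the optimal expected reward falls by a factor of $N$ and the optimal budget by a factor of $N/2$. We also find the optimal limiting profit over all single-task contests with identical workers, under a condition on marginal revenue (Theorem 3).

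- *A constraint that survives:* With two workers, every assignment rule that can be implemented in the limit can be implemented in equilibrium with the same budget.

Section II reviews earlier work, and Section III gives the model. Sections IV and V treat the FR and BR models, Section VI compares them, and Section VII concludes. The main proofs are in the appendix.

## II. Literature Review

Camerer, Ho, and Chong [2] introduced CH and related its large-$\tau$ behavior to iterated dominance. They also noted that convergence to equilibrium does not hold in every game. Shao *et al.* [1] obtained convergence in a game that is not dominance solvable. Both convergence results concern a given game, whereas we optimize over games.

Several papers study mechanism design with level-$k$ agents. De Clippel, Saran, and Serrano [3] show that Bayesian incentive constraints essentially remain necessary when the whole outcome must be independent of the levels. We require this of the assignment, but not of the rewards. Crawford *et al.* [4] give auctions that exploit level-$k$ bidders, and Crawford [5] studies direct mechanisms for bilateral trade.

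The closest work is by Kneeland [6]. For a bounded set of levels, she derives incentive constraints that are weaker than the Bayesian ones and permit efficient bilateral trade. The idea of supporting each agent's incentives by a separate outcome rule, the one he expects to face, is hers. We fix a finite mechanism and let the levels grow without bound. This creates the pairwise budget constraint, which to our knowledge is new, and it requires a mechanism that reuses its messages indefinitely.

Our proofs borrow two further ideas. The ring mechanism is related to the 11–20 game [7] and the Mod Game [8], and its cycling behavior to the fictitious play cycles of [9], [10]. Our lower bound adapts to CH with $N$ players the envelope argument that equates believed and realized payoffs in continuous-time fictitious play [11], [12].

## III. System Model

We first describe the setting, and then the decisions of the requester (Stage I) and the workers (Stage II).

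### A. Crowdsourcing Setting

There are $N\ge2$ workers. Worker $i$ privately knows his type $\theta_i$, which lies in a finite set $\Theta_i$ and may describe his quality capability and costs. Types are independent, with full-support distributions $\mu_i$. Let $\Theta=\prod_i\Theta_i$.

Let $\mathcal Z$ be a finite set of *assignments*. If $z\in\mathcal Z$ is chosen and worker $i$ receives the reward $t_i\ge0$, his payoff is
$$t_i-c_i(z,\theta_i).$$
The costs are arbitrary real numbers, except that some null assignment costs every worker zero. A *budget* is a function $B:\mathcal Z\to\mathbb R_+$. It is constant in most applications.

### B. Stage I: Requester's Mechanism

**Definition 1 (Mechanism).** A mechanism gives each worker a finite message set $S_i$, and maps each message profile to a finitely supported lottery over pairs $(z,t)\in\mathcal Z\times\mathbb R_+^N$. Each $S_i$ contains a *quit* message, which guarantees worker $i$ an assignment of zero cost. The mechanism *respects* $B$ if $\sum_it_i\le B(z)$ in every possible outcome.

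An important special case is a *contest*. Here an assignment lists a task $m_i\in\{0\}\cup\mathcal M$ for each worker, where task $0$ means staying idle at no cost. A worker's cost $c_i(m_i,\theta_i)$ depends only on his own task, and his own message determines that task. Equal sharing among the homogeneous workers of [1] is a contest.

The requester wants to implement an *assignment rule* $q:\Theta\to\mathcal Z$. She cares about the budget that she must commit and about the expected rewards that she actually pays.

### C. Stage II: Workers' Cognitive Hierarchy

We use the $N$-player CH model of [2], without the large-population approximation of [1]. Levels are independent across workers and independent of types. They have a common distribution $f$ on $\{0,1,\dots\}$ with $f(0)>0$. Let $F(k)=\sum_{l\le k}f(l)$.

1. A level-0 worker chooses a message uniformly at random.
2. A level-$k$ worker, $k\ge1$, believes that the other workers' levels are drawn independently with probabilities $f(l)/F(k-1)$, $l<k$. He knows the type distributions and the lower levels' strategies, and he randomizes uniformly over his best responses.

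Write $\|f\|=\max_kf(k)$. For the Poisson distribution $f(k)=e^{-\tau}\tau^k/k!$, Stirling's formula gives $\|f\|\to0$ as $\tau\to\infty$.

**Definition 2 (Attainability).** Let $P=(P_1,\dots,P_N)$. The triple $(q,B,P)$ is *BR-attainable* if, for every $\varepsilon>0$, some mechanism independent of $\tau$ respects $B+\varepsilon$ and satisfies
$$\lim_{\tau\to\infty}\Pr[z=q(\theta)]=1,\qquad \limsup_{\tau\to\infty}\mathbb E[t_i]\le P_i+\varepsilon\quad\text{for all }i.$$

## IV. Fully Rational Model

Define the expected cost of a worker of type $\theta_i$ who is treated as type $\theta_i'$ by
$$C_i(\theta_i',\theta_i)=\mathbb E_{-i}\big[c_i(q(\theta_i',\theta_{-i}),\theta_i)\big],$$
where $\mathbb E_{-i}$ averages over the other workers' types. A *wage schedule* $w=(w_i:\Theta_i\to\mathbb R)_i$ *supports* $q$ if, for all $i,\theta_i,\theta_i'$,
$$w_i(\theta_i)-C_i(\theta_i,\theta_i)\ \ge\ \max\{0,\ w_i(\theta_i')-C_i(\theta_i',\theta_i)\}.\tag{1}$$
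These are the usual participation and incentive constraints. The following benchmark is the standard revelation principle.

**Proposition 1.** Some mechanism respecting $B$ has a Bayesian Nash equilibrium with assignment rule $q$ and expected rewards at most $P$ if and only if there are functions $\pi_i:\Theta\to\mathbb R_+$ such that
$$\begin{aligned}
&\textstyle\sum_i\pi_i(\theta)\le B(q(\theta))\quad\text{for all }\theta,\\
&w_i(\theta_i)=\mathbb E_{-i}[\pi_i(\theta)]\ \text{ supports }q,\\
&\mathbb E[w_i]\le P_i\quad\text{for all }i.
\end{aligned}\tag{2}$$

For necessity, let $\pi_i(\theta)$ be the equilibrium expected reward. For sufficiency, ask for the types and apply $(q,\pi)$, using the null assignment and no rewards if someone quits.

Call $\theta_i$ and $\theta_i'$ *equivalent* if $q(\theta_i,\cdot)=q(\theta_i',\cdot)$. By (1), a supporting schedule gives equivalent types the same wage.

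**Definition 3 (Strict incentives).** The rule $q$ *admits strict incentives* if some supporting schedule makes every type strictly prefer the truth to quitting and to every non-equivalent report.

This holds automatically when there is no private information.

## V. Bounded Rational Model

We state the characterization in Section V-A, describe the mechanism in Section V-B, and relax the assumption on level-0 behavior in Section V-C.

### A. What Can the Requester Attain in the Limit?

Consider the following system in functions $\pi_{ij}:\Theta\to\mathbb R_+$, one for each ordered pair $i\ne j$:
$$\begin{aligned}
&\pi_{ij}(\theta)+\pi_{ji}(\theta)\le B(q(\theta))\quad\text{for all }\theta\text{ and }i\ne j,\\
&w_i(\theta_i)=\frac1{N-1}\sum_{j\ne i}\mathbb E_{-i}[\pi_{ij}(\theta)]\ \text{ supports }q,\\
&\frac1N\,\mathbb E[w_i]\le P_i\quad\text{for all }i.
\end{aligned}\tag{3}$$

**Theorem 1.** If $(q,B,P)$ is BR-attainable, then (3) has a solution. Conversely, if (3) has a solution and $q$ admits strict incentives, then $(q,B,P)$ is BR-attainable.

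The factor $1/N$ has a simple source. A worker's belief is correct conditional on his being the deepest thinker, and the probability of that event tends to $1/N$.

The pairwise constraint comes from finiteness. Order the population by level. As we move up this order, a worker's believed payoff changes only through the newly included opponents, whose levels are next to his own. With finitely many messages, it becomes an average of payoffs at profiles where he shares the top position with one other worker. The quantity $\pi_{ij}$ is his average reward when that worker is $j$, and the budget must cover both of them.

The two directions of Theorem 1 hold in stronger forms.

**Proposition 2.** Fix a mechanism respecting $B$. Suppose that $\Pr[z=q(\theta)]\to1$ and $\limsup\mathbb E[t_i]\le P_i$ for all $i$, along some sequence of level distributions with $\|f\|\to0$. Then (3) has a solution. This holds for arbitrary level-0 behavior and arbitrary tie-breaking.

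**Proposition 3.** Suppose that (3) has a solution and $q$ admits strict incentives. For every $\varepsilon>0$, there are a mechanism respecting $B+\varepsilon$ and a constant $\Lambda$ such that, for *every* level distribution $f$,
$$\Pr[z\ne q(\theta)]\le Nf(0),\qquad \mathbb E[t_i]\le P_i+\varepsilon+\Lambda\|f\|\quad\text{for all }i.$$

The proofs are in Appendices A and C. To deduce Theorem 1, apply Proposition 2 with $B+\varepsilon$ and $P_i+\varepsilon$. The resulting solutions are bounded, and any limit point as $\varepsilon\to0$ solves (3). The converse follows from Proposition 3.

### B. The Ring Mechanism

Fix a large integer $H$, and let $D=H^2$ and $L=2D$. Each participating worker names a *label* $\ell_i$ on the ring $\mathbb Z_L$. Differences of labels are read in $\{0,\dots,L-1\}$. Define
$$h(0)=1-\frac1H,\qquad h(d)=\max\Big\{0,\,1-\frac dD\Big\}\quad(1\le d\le L-1).$$
The *score* of worker $i$ is
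$$A_i=\begin{cases}\prod_{j\ne i}h(\ell_i-\ell_j),&\text{if at most one other worker names }\ell_i,\\ 0,&\text{otherwise.}\end{cases}\tag{4}$$

A worker scores almost one if he is slightly ahead of everybody, and zero if somebody is slightly ahead of him. Since $h(d)h(L-d)=0$ for $d\neq0$, **at most two workers have positive scores, and if two do, they share a label.**

Workers also report their types. Given reports $\hat\theta$, the requester chooses $q(\hat\theta)$ and pays
$$t_i=\begin{cases}A_i\,\pi_{ij}(\hat\theta),&\text{if }j\text{ is the only other worker naming }\ell_i,\\[2pt] A_i\,\dfrac1{N-1}\sum_{j\ne i}\pi_{ij}(\hat\theta),&\text{otherwise.}\end{cases}\tag{5}$$
The pairwise constraint in (3) therefore bounds the total payment. Appendix C perturbs $\pi$ to make incentives strict, and adds redundant messages so that uniform level-0 play starts the process correctly.

Successive levels keep using a label until it becomes slightly crowded, and then they move one step forward. The labels thus form a wave that circles the ring as often as the hierarchy requires. By the time the wave returns to a label, its earlier users have negligible relative mass. Every worker of positive level expects a score close to one, although the true average score is about $1/N$ when $\|f\|$ is small.

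### C. Unknown Level-0 Behavior

In a contest, the factor $1/N$ needs neither redundant messages nor knowledge of level-0 behavior. Post a wage $w(m)>0$ for each $m\in\{0\}\cup\mathcal M$. In the *ring contest*, worker $i$ chooses a task $m_i$ and a label, and receives $w(m_i)A_i$. The total payment never exceeds $2\max_mw(m)$.

**Theorem 2.** Suppose that $w(m)-c_i(m,\theta_i)$ has a unique maximizer $\sigma_i(\theta_i)$ for each $i$ and $\theta_i$. Let level-0 behavior be arbitrary, provided that its label distribution is the same for all workers. Let ties between labels be broken by a common priority order. For every $\varepsilon>0$ and every sufficiently large $H$, the ring contest satisfies
$$\Pr[m_i=\sigma_i(\theta_i)]\to1,\qquad \limsup\mathbb E[t_i]\le\frac1N\,\mathbb E[w(\sigma_i(\theta_i))]+\varepsilon$$
as $\|f\|\to0$, uniformly over such level-0 behavior.

The proof is in Appendix D.

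## VI. Comparison of the FR and BR Models

We now apply the characterization in three cases. The proofs are in Appendices E and F.

### A. The Cost of a Given Assignment

Suppose that there is no private information and that the desired assignment has costs $c_1\ge\dots\ge c_N\ge0$. In the FR model, both the budget and the expected total reward must be at least $\sum_ic_i$.

**Corollary 1.** This assignment is BR-attainable with a constant budget $B$ and expected rewards $P$ if and only if
$$P_i\ge\frac{c_i}N\ \text{ for all }i,\qquad B\ge\max_{1\le k\le N}\frac{2(N-1)(c_1+\dots+c_k)}{k(2N-k-1)}.$$

The required budget is at most $2c_1$, however many workers are hired. When all costs equal $c$, the optimal values are as follows.

| | FR model | BR model, $\tau\to\infty$ |
|---|---|---|
| Expected total reward | $Nc$ | $c$ |
| Budget | $Nc$ | $2c$ |

Under the assumptions of Theorem 2, the ring contest approaches both values as well. It suffices to post $c+2\eta$ for working and $\eta$ for staying idle, with $\eta>0$ small.

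### B. Two Workers

For $N=2$, the pairwise budget constraint is the ordinary one. In this case we can also allow negative rewards, as long as quitting guarantees a nonnegative payoff.

**Corollary 2.** Let $N=2$, and allow rewards of either sign. If a fixed finite mechanism respects $B$ and satisfies $\Pr[z=q(\theta)]\to1$ as $\tau\to\infty$, then some mechanism respecting $B$ implements $q$ in Bayesian Nash equilibrium with voluntary participation.

Take the two agents to be a buyer and a seller with finitely many types, and let $B=0$. Whenever efficient trade is impossible in equilibrium, as in [13], no fixed finite mechanism achieves it in the CH limit. This contrasts with the positive result of [6] for bounded levels.

### C. The Requester's Optimal Profit

Theorem 1 concerns assignments that do not depend on the workers' levels. For contests, a budget bound holds without this restriction. As in [1], we charge the requester her whole announced budget.

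**Theorem 3.** (a) In every fixed contest that respects a constant budget $B$,
$$\limsup_{\tau\to\infty}\ \mathbb E\Big[\sum_ic_i(m_i,\theta_i)\Big]\le\frac N2\,B.$$

(b) Consider identical workers and one task of cost $c>0$. Let $N_1$ be the number who work, and let the revenue $U(N_1)$ be concave with $U(N)-U(N-1)\ge2c/N$. Then
$$\sup\ \limsup_{\tau\to\infty}\big(\mathbb E[U(N_1)]-B\big)=U(N)-2c,$$
where the supremum is over all constant budgets $B$ and all contests respecting them. The same holds with $\liminf$.

For the revenue $U(N_1)=u\ln(1+QN_1)$ used in [1], the condition in (b) holds when $(u-2c)QN\ge2c$. Hence, if $u>2c$ and $Q>0$, the optimal limiting profit grows without bound in $N$. The FR profit is at most $\max_{x\ge0}(U(x)-cx)$, which does not depend on $N$.

The unbounded profit observed in [1] comes from level-0 workers, who disappear as $\tau\to\infty$. Here it persists after they have disappeared.

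## VII. Conclusions and Future Work

We characterized what finite mechanisms can attain as the average cognitive level grows, for type-dependent assignment rules that admit strict incentives. The workers' incentive constraints are the same as in equilibrium. However, the budget applies only to pairs, and expected rewards are divided by $N$. Deep reasoning alone therefore does not justify the FR benchmark, nor does it protect workers from losses.

Our bounds are asymptotic in $\tau$, whereas experimental estimates of $\tau$ are small [2]. We also assumed exact best responses and a common level distribution, and we did not minimize the number of messages. Natural next questions concern noisy best responses, small message sets, and a full characterization for assignments that depend on levels.

## References

[1] Q. Shao, M. H. Cheung, and J. Huang, "Multimedia crowdsourcing with bounded rationality: A cognitive hierarchy perspective," arXiv:1904.09809, 2019.

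[2] C. F. Camerer, T.-H. Ho, and J.-K. Chong, "A cognitive hierarchy model of games," *Quarterly Journal of Economics*, vol. 119, 2004.

[3] G. de Clippel, R. Saran, and R. Serrano, "Level-$k$ mechanism design," *Review of Economic Studies*, vol. 86, 2019.

[4] V. P. Crawford, T. Kugler, Z. Neeman, and A. Pauzner, "Behaviorally optimal auction design: Examples and observations," *Journal of the European Economic Association*, vol. 7, 2009.

[5] V. P. Crawford, "Efficient mechanisms for level-$k$ bilateral trading," *Games and Economic Behavior*, vol. 127, 2021.

[6] T. Kneeland, "Mechanism design with level-$k$ types: Theory and an application to bilateral trade," *Journal of Economic Theory*, vol. 201, 2022.

[7] A. Arad and A. Rubinstein, "The 11–20 money request game: A level-$k$ reasoning study," *American Economic Review*, vol. 102, 2012.

[8] S. Frey and R. L. Goldstone, "Cyclic game dynamics driven by iterated reasoning," *PLoS ONE*, vol. 8, 2013.

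[9] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, Princeton University Press, 1964.

[10] A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games and Economic Behavior*, vol. 11, 1995.

[11] D. Fudenberg and D. K. Levine, "Consistency and cautious fictitious play," *Journal of Economic Dynamics and Control*, vol. 19, 1995.

[12] D. Monderer, D. Samet, and A. Sela, "Belief affirming in learning processes," *Journal of Economic Theory*, vol. 73, 1997.

[13] R. B. Myerson and M. A. Satterthwaite, "Efficient mechanisms for bilateral trading," *Journal of Economic Theory*, vol. 29, 1983.

## Appendix

### A. Proof of Proposition 2

We first construct a limit of CH play in an arbitrary fixed mechanism, and then derive (3) from it.

Let $f^r$ be level distributions with $\|f^r\|\to0$. Give each worker a uniform *rank* $u\in(0,1)$, and assign him level $k$ when $F^r(k-1)<u\le F^r(k)$, where $F^r(-1)=0$. Let $b_i^r(u,\theta_i)$ be his distribution over messages, and set
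$$X_i^r(u,\theta_i)=\int_0^ub_i^r(v,\theta_i)\,dv.$$

Pass to a subsequence along which each $b_i^r(\cdot,\theta_i)$ converges weak-* in $L^\infty$ to some $b_i(\cdot,\theta_i)$. The limit is a probability vector for almost every $u$. The functions $X_i^r$ converge pointwise and are uniformly Lipschitz, so they converge uniformly to $X_i(u,\theta_i)=\int_0^ub_i(v,\theta_i)\,dv$. This vector has total mass $u$. We abbreviate $b_j(u,\theta_j)$ and $X_j(u,\theta_j)$ to $b_j(u)$ and $X_j(u)$.

Let $T_i(s)$ and $\Psi_i(s)$ be worker $i$'s expected reward and expected payoff at the message profile $s$. The latter also depends on $\theta_i$. Extend both multilinearly to vectors in $\prod_j\mathbb R_+^{S_j}$, and define
$$\Phi_i(s_i,\theta_i,u)=\mathbb E_{-i}\Psi_i\big(s_i,X_{-i}(u)\big),\qquad V_i(\theta_i,u)=\max_{s_i}\Phi_i(s_i,\theta_i,u).$$
The function $V_i$ is Lipschitz in $u$ and is $O(u^{N-1})$. It is nonnegative because the worker can quit.

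**Lemma 1.** For almost every $u$, the vector $b_i(u)$ is supported on maximizers of $\Phi_i(\cdot,\theta_i,u)$, and
$$\frac{\partial V_i}{\partial u}(\theta_i,u)=\sum_{j\ne i}\mathbb E_{-i}\Psi_i\big(b_i(u),b_j(u),X_{-ij}(u)\big).\tag{6}$$

*Proof.* Define $\Phi_i^r$ and $V_i^r$ from $X^r$ in the same way. They have a Lipschitz constant $\Lambda_0$ in $u$ that does not depend on $r$.

For $k\ge1$, the value of $\Phi_i^r$ at $u=F^r(k-1)$ is level $k$'s believed payoff multiplied by $F^r(k-1)^{N-1}$. Level $k$ therefore uses only messages that maximize $\Phi_i^r$ at the left endpoint of its rank interval. The same holds for level 0, since $\Phi_i^r$ vanishes at $u=0$. Each interval has length at most $\|f^r\|$, so
$$0\le\int_0^1\sum_{s_i}b_i^r(u,\theta_i)(s_i)\,\big[V_i^r(\theta_i,u)-\Phi_i^r(s_i,\theta_i,u)\big]\,du\le2\Lambda_0\|f^r\|.$$
The bracket converges uniformly and $b_i^r$ converges weak-*. The limiting integral is thus zero. Its integrand is nonnegative, which proves the first claim.

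For almost every $u$, the function $V_i$ is differentiable and $X_j'(u)=b_j(u)$ for all workers and types. If $s_i$ is a maximizer at such a point, then $V_i-\Phi_i(s_i,\theta_i,\cdot)$ is nonnegative and vanishes there. The two derivatives therefore agree. Differentiating the multilinear expression for $\Phi_i$ and averaging over $s_i\sim b_i(u)$ gives (6). ∎

*Step 1: The assignment.* Call $s_j$ *active* for $\theta_j$ if $X_j(1,\theta_j)(s_j)>0$. Given $\theta$, any profile of active messages has positive limiting probability, because the workers choose independently. Since $\Pr[z=q(\theta)]\to1$, every such profile yields $q(\theta)$ with certainty. The vectors $X_j(u)$, and $b_j(u)$ for almost every $u$, are supported on active messages.

*Step 2: The wages.* Define
$$\omega_i(\theta_i,u)=\mathbb E_{-i}T_i\big(b_i(u),X_{-i}(u)\big),\qquad w_i(\theta_i)=N\int_0^1\omega_i(\theta_i,u)\,du.$$
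By Lemma 1 and Step 1, for almost every $u$ and every $\theta_i'$,
$$\begin{aligned}V_i(\theta_i,u)&=\omega_i(\theta_i,u)-u^{N-1}C_i(\theta_i,\theta_i)\\&\ge\max\{0,\ \omega_i(\theta_i',u)-u^{N-1}C_i(\theta_i',\theta_i)\}.\end{aligned}\tag{7}$$
The inequality compares $b_i(u,\theta_i)$ with quitting and with $b_i(u,\theta_i')$. Multiplying by $N$ and integrating shows that $w$ supports $q$.

*Step 3: The expected rewards.* Rewards are nonnegative, and $X_j(1)\ge X_j(u)$ coordinatewise. Along the subsequence, we obtain
$$P_i\ge\lim\mathbb E[t_i]=\mathbb E_\theta\int_0^1T_i\big(b_i(u),X_{-i}(1)\big)\,du\ge\frac1N\,\mathbb E[w_i].$$

*Step 4: The budget.* Define
$$\pi_{ij}(\theta)=N(N-1)\int_0^1(1-u)\,T_i\big(b_i(u),b_j(u),X_{-ij}(u)\big)\,du.$$
The product measure inside $T_i$ has mass $u^{N-2}$, and the same measure appears in $\pi_{ji}$. On its support, $T_i+T_j\le B(q(\theta))$, by Step 1 and the nonnegativity of the other rewards. Since
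$$N(N-1)\int_0^1(1-u)u^{N-2}\,du=1,\tag{8}$$
we get $\pi_{ij}(\theta)+\pi_{ji}(\theta)\le B(q(\theta))$.

Finally, use (7), integrate by parts with $V_i(\theta_i,0)=0$, and apply (6), Step 1, and (8):
$$\begin{aligned}w_i(\theta_i)-C_i(\theta_i,\theta_i)&=N\int_0^1V_i\,du=N\int_0^1(1-u)\frac{\partial V_i}{\partial u}\,du\\&=\frac1{N-1}\sum_{j\ne i}\mathbb E_{-i}[\pi_{ij}(\theta)]-C_i(\theta_i,\theta_i).\end{aligned}$$
Thus $w$ has the form required in (3). ∎

### B. Lemmas on the Ring

Let $n=N-1$ and $\gamma=1/(8nH)$. From now on, $H$ is large enough that
$$H\ge30n^2,\qquad(1-\gamma)^{D-2}\le\frac1{4D}.\tag{9}$$
This is possible because $\gamma D=H/(8n)$. It also gives $\gamma\ge3/D$.

For a nonnegative measure $Y$ on $\mathbb Z_L$, define
$$p(\ell;Y)=\sum_{d=1}^{L-1}h(d)Y(\ell-d),\qquad G(\ell;Y)=p(\ell;Y)^n+n\,p(\ell;Y)^{n-1}h(0)Y(\ell).$$
The value $G(\ell;Y)$ is the integral of the score of label $\ell$ against $Y^{\otimes n}$. Its two terms correspond to no tie and to exactly one tie. Call a maximizer of $G(\cdot;Y)$ a *best label* for $Y$. Rescaling $Y$ does not change the best labels.

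**Lemma 2.** (a) For every probability vector $y$,
$$p(\ell+1;y)\ge p(\ell;y)+y(\ell)-1/D,\tag{10}$$
and every best label satisfies $y(\ell)\le1/H$.

(b) Let $Y_0\neq0$ have mass at most $f(0)$. Let $Y_k=Y_{k-1}+f(k)\beta_k$, where $\beta_k$ is a probability vector on the best labels for $Y_{k-1}$. Then $Y=\lim_kY_k$ satisfies
$$\sum_\ell Y(\ell)G(\ell;Y)\le\frac1N+\frac n2\Big(\frac1H+\|f\|\Big).$$

*Proof.* (a) Inequality (10) follows from $h(1)=1-1/D$, from $h(d+1)\ge h(d)-1/D$ for $1\le d\le L-2$, and from $h(L-1)=0$. If $y(\ell)>1/H$, then $h(0)y(\ell)<y(\ell)-1/D$. Hence
$$G(\ell;y)\le\big(p(\ell;y)+h(0)y(\ell)\big)^n<p(\ell+1;y)^n\le G(\ell+1;y).$$

(b) By (a), a label receives new mass only when its current mass is at most $1/H$. By induction, $Y(\ell)\le1/H+\|f\|$ for all $\ell$.

The sum of the scores is at most one if all labels differ, and at most two otherwise. Integrating against $Y^{\otimes N}$, whose mass is at most one, gives
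$$N\sum_\ell Y(\ell)G(\ell;Y)\le1+\binom N2\max_\ell Y(\ell).\qquad∎$$

Given a probability vector $y$ and a label $\varphi$, let $J=(\varphi-\ell)\bmod L$ be the distance of a random label $\ell\sim y$ behind $\varphi$. Call $y$ a *wave with front* $\varphi$ if $y(\varphi)<\gamma$ and
$$\Pr[J\ge d]\le(1-y(\varphi))(1-\gamma)^{d-1}\quad\text{for all }d\ge1.\tag{11}$$

**Lemma 3.** Let $y$ be a wave with front $\varphi$.

(a) $G(\varphi;y)\ge1-9n^2/H$.

(b) Every best label lies in $\{\varphi-1,\varphi\}$.

(c) Every mixture of $y$ with a probability vector on $\{\varphi-1,\varphi\}$ is a wave.

*Proof.* Let $\bar h(d)=\max\{0,1-d/D\}$ for $0\le d<L$, and let
$$\bar p(\ell)=p(\ell;y)+y(\ell)=\sum_d\bar h(d)y(\ell-d)\le1.$$
Then $G(\ell;y)\le\bar p(\ell)^n$ for every $\ell$. Taylor's formula and $y(\varphi)<\gamma$ give
$$G(\varphi;y)\ge\bar p(\varphi)^n-\frac{n\gamma}H-\frac{n^2\gamma^2}2>\bar p(\varphi)^n-\frac1{4D}.\tag{12}$$

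(a) By (11), $\mathbb E[J]\le1/\gamma$. Thus $\bar p(\varphi)=\mathbb E[\bar h(J)]\ge1-8n/H$. The claim follows from (12) and Bernoulli's inequality.

(b) We show that
$$\bar p(\varphi)-\bar p(\ell)\ge\frac1{2D}\quad\text{for all }\ell\notin\{\varphi-1,\varphi\}.\tag{13}$$

*Labels ahead of the front.* Let $\ell=\varphi+d$ with $1\le d\le D$. If $J<D$, then $J+d<L$ and $\bar h(J+d)\le\bar h(J)-1/D$. The remaining event has probability $\rho\le1/(4D)$, by (9) and (11). Therefore
$$\bar p(\varphi)-\bar p(\ell)\ge\frac{1-\rho}D-\rho\ge\frac1{2D}.$$

*Labels behind the front.* Let $\ell=\varphi-d$ with $2\le d\le D-1$. If $J<d$, then $\bar h((J-d)\bmod L)=0$, while $\bar h(J)\ge1-d/D$. If $J\ge d$, then $\bar h(J-d)\le\bar h(J)+d/D$. Therefore
$$\bar p(\varphi)-\bar p(\ell)\ge\Pr[J<d]-\frac dD\ge1-(1-\gamma)^{d-1}-\frac dD.$$
The right side is concave in $d$. At $d=2$ it equals $\gamma-2/D\ge1/D$, and at $d=D-1$ it is at least $3/(4D)$ by (9). This proves (13).

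Since $\bar p(\varphi)-1/(2D)\ge1-9n/H$, inequality (13) implies
$$\bar p(\varphi)^n-\bar p(\ell)^n\ge\frac n{2D}\Big(1-\frac{9n}H\Big)^{n-1}\ge\frac1{4D}.$$
Together with (12), this gives $G(\ell;y)<G(\varphi;y)$.

(c) Let $y'=(1-\alpha)y+\alpha\beta$, with $\beta$ supported on $\{\varphi-1,\varphi\}$. For $d\ge2$, the left side of (11) is multiplied by $1-\alpha$, while $1-y'(\varphi)\ge(1-\alpha)(1-y(\varphi))$. For $d=1$, (11) is an identity. So $y'$ satisfies (11) at $\varphi$, and we are done if $y'(\varphi)<\gamma$.

Otherwise, move the front to $\varphi+1$, and compute all probabilities under $y'$. We have
$$y'(\varphi+1)=\Pr[J=L-1]\le(1-\gamma)^{L-2}<\gamma.$$
The new distance is $J'=(J+1)\bmod L$. For $2\le d<L$, the bound $1-y'(\varphi)\le1-\gamma$ gives
$$\begin{aligned}\Pr[J'\ge d]&=\Pr[J\ge d-1]-y'(\varphi+1)\\&\le(1-\gamma)^{d-1}-y'(\varphi+1)\le(1-y'(\varphi+1))(1-\gamma)^{d-1}.\end{aligned}$$
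The cases $d=1$ and $d\ge L$ are immediate. ∎

### C. Proof of Proposition 3

*Step 1: Strict incentives.* Take a solution of (3), and replace each $\pi_{ij}$ by its conditional expectation given the equivalence classes of all the types. This preserves (3), because $q$ and $w$ depend only on those classes.

Let $w^\circ$ be a schedule as in Definition 3. After adding a constant, we may assume that it is positive. Replace $\pi_{ij}$ by $(1-\eta)\pi_{ij}+\eta w_i^\circ$, which replaces $w$ by $(1-\eta)w+\eta w^\circ$. For small $\eta>0$,
$$\pi_{ij}+\pi_{ji}\le B(q(\theta))+\varepsilon,\qquad\frac1N\mathbb E[w_i]\le P_i+\frac\varepsilon2,\qquad w_i>0.$$
Moreover, the truth now beats quitting and every non-equivalent report by some margin $\Delta>0$. Let $\bar w$ be the largest wage and $\bar c$ the largest absolute cost.

*Step 2: Messages.* A worker either sends a single quit message, or sends a pair consisting of a report token and a label token.

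Each worker has the same number $K_1$ of report tokens. Suppose that worker $i$ has $a_i$ classes. One token names each class, and the remaining tokens are blank. The mechanism replaces a blank token by an independent random class $\kappa$, drawn with probability
$$\frac{K_1\mu_i(\kappa)-1}{K_1-a_i}.$$
For large $K_1$, these probabilities are positive and sum to one. A uniformly chosen token then produces a class with distribution exactly $\mu_i$.

There are $K_2$ label tokens for label $0$ and one for every other label. Let $\lambda$ be the label distribution of a uniformly chosen token. As $K_2\to\infty$, it concentrates on $0$, so it is a wave with front $1$ for large $K_2$. Every level-0 worker quits with the same probability $\xi$, which tends to zero as $K_2\to\infty$.

If nobody quits, the mechanism applies $q$ and (5) to the reported classes. If somebody quits, nobody is paid. In that case, the assignment may be any function of the set of quitters and the remaining reports that costs the quitters nothing, such as the null assignment. The mechanism respects $B+\varepsilon$.

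Choose $H$ satisfying (9), and then $K_2$, so large that $\lambda$ is a wave and
$$\frac{n\bar w}H\le\varepsilon,\qquad\Big(\frac{9n^2}H+n\xi\Big)\bar w+2n\xi\bar c<\frac\Delta2.\tag{14}$$
None of these choices depends on $f$.

*Step 3: The workers' behavior.* Let $Y_0=f(0)(1-\xi)\lambda$. We prove the following by induction on $k\ge1$.

- Every level-$k$ worker participates and reports his true class.
- His label has a distribution $\beta_k$ on the best labels for $Y_{k-1}$, which depends on neither his identity nor his type.
- The normalization of $Y_k=Y_{k-1}+f(k)\beta_k$ is a wave.

Let $y$ be the normalization of $Y_{k-1}$. In a level-$k$ worker's belief, the probability $\chi$ that no other worker quits is at least $1-n\xi$. Conditional on this event, the class and label of each other worker $j$ have the product distribution $\mu_j\otimes y$, independently across workers. This follows from Step 2 for level 0, and from the induction hypothesis for the other levels.

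Suppose that worker $i$ reports $\hat\theta_i$ and names $\ell$. Profiles with no tie at $\ell$ contribute $w_i(\hat\theta_i)p(\ell;y)^n$ to his conditional expected reward. Profiles with one tie contribute
$$\sum_{j\ne i}\mathbb E_{-i}[\pi_{ij}(\hat\theta_i,\theta_{-i})]\,h(0)y(\ell)p(\ell;y)^{n-1}=n\,w_i(\hat\theta_i)\,h(0)y(\ell)p(\ell;y)^{n-1}.$$
His believed payoff is therefore
$$\chi\big[w_i(\hat\theta_i)G(\ell;y)-C_i(\hat\theta_i,\theta_i)\big]+e,\tag{15}$$
where $e$ comes from the event that someone quits. The term $e$ does not depend on $\ell$, and $|e|\le n\xi\bar c$.

Because $w_i>0$, the optimal labels for every report token are exactly the best labels for $y$. At such a label, Lemma 3(a) and (14) show that (15) differs from $w_i(\hat\theta_i)-C_i(\hat\theta_i,\theta_i)$ by less than $\Delta/2$. The true class thus strictly beats quitting and every other class. A blank token is strictly worse as well, unless there is only one class, in which case it also produces the true class.

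The set of best responses is consequently a product of truthful report tokens and the tokens of the best labels. Uniform tie-breaking gives the same $\beta_k$ for all workers and types. Lemma 3(b) and (c) complete the induction.

*Step 4: The outcome.* The assignment equals $q(\theta)$ unless some worker has level 0, which has probability at most $Nf(0)$.

Let $Y=\lim_kY_k$. On the event that worker $j$ participates, his class and label have the joint measure $\mu_j\otimes Y$. The computation in Step 3, Lemma 2(b), and (14) give
$$\mathbb E[t_i]=\mathbb E[w_i]\sum_\ell Y(\ell)G(\ell;Y)\le P_i+\varepsilon+\frac{n\bar w}2\|f\|.\qquad∎$$

### D. Proof of Theorem 2

The initial label distribution need not be a wave, so we use a growth estimate in place of Lemma 3. Let $g(Y)=\max_\ell G(\ell;Y)^{1/n}$, which is homogeneous of degree one. Let $\delta_\ell$ be the unit mass at $\ell$.

**Lemma 4.** If $\ell$ is a best label for $Y\ne0$ and $\alpha\ge0$, then
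$$g(Y+\alpha\delta_\ell)\ge g(Y)+\alpha(1-12n/H).$$

*Proof.* By homogeneity, assume that $Y$ has mass one. Write $p=p(\ell;Y)$. Then $g(Y)\le p+Y(\ell)$, and $Y(\ell)\le1/H$ by Lemma 2(a).

If $\alpha\ge1/H$, evaluate at the label $\ell+1$. By (10),
$$g(Y+\alpha\delta_\ell)\ge p(\ell+1;Y)+\alpha\Big(1-\frac1D\Big)\ge g(Y)+\alpha-\frac{1+\alpha}D\ge g(Y)+\alpha\Big(1-\frac2H\Big).$$

If $\alpha<1/H$, evaluate at $\ell$ itself. The average of $p(\cdot;Y)$ over the ring is $(D-1)/(4D)\ge1/5$. Thus $g(Y)\ge1/5$, and $p\ge1/5-1/H\ge1/6$. Define
$$\psi(x)=\big(p^n+np^{n-1}h(0)x\big)^{1/n}\le p+x.$$
For $0\le x\le2/H$,
$$\psi'(x)=h(0)\Big(\frac p{\psi(x)}\Big)^{n-1}\ge\Big(1-\frac1H\Big)\Big(1-\frac{12}H\Big)^{n-1}\ge1-\frac{12n}H.$$
The claim follows because $g(Y)=\psi(Y(\ell))$ and $g(Y+\alpha\delta_\ell)\ge\psi(Y(\ell)+\alpha)$. ∎

Let $Y_k$ be the label measure of levels $0,\dots,k$, which has mass $F(k)$. We check inductively that it is the same for all workers. A level-$k$ worker who chooses $(m,\ell)$ expects
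$$w(m)\,G\big(\ell;Y_{k-1}/F(k-1)\big)-c_i(m,\theta_i).$$
All wages are positive, so every worker and type of level $k$ names the same best label $\ell_k$. Hence $Y_k=Y_{k-1}+f(k)\delta_{\ell_k}$, and Lemma 4 yields
$$g(Y_{k-1})\ge\big(F(k-1)-f(0)\big)(1-12n/H).$$

If $F(k-1)\ge Hf(0)$, the believed score of level $k$ is therefore at least $1-13n^2/H$. For large $H$, such a level chooses the task $\sigma_i(\theta_i)$, since that maximizer is unique. The remaining levels, including level 0, have total mass at most $(H+1)\|f\|$. This proves the first claim.

By Lemma 2(b),
$$\mathbb E[t_i]\le\mathbb E[w(\sigma_i(\theta_i))]\Big(\frac1N+\frac n{2H}+\frac n2\|f\|\Big)+(H+1)\|f\|\max_mw(m).$$
Taking $H$ large and then $\|f\|\to0$ proves the second claim. Neither bound depends on level-0 behavior. ∎

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* Without private information, (1) says that $w_i\ge c_i$. Scaling down worker $i$'s variables $\pi_{ij}$, we may assume in (3) that $w_i=c_i$. The last line of (3) then reads $P_i\ge c_i/N$.

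The other lines form a transportation problem. Each unordered pair can supply a total of $B$ to its two members, and worker $i$ demands $(N-1)c_i$. By the max-flow min-cut theorem, this is feasible exactly when the demand of every set of workers is at most the supply of the pairs that meet it. A set of $k$ workers meets $k(2N-k-1)/2$ pairs, and its demand is largest when it consists of the $k$ most costly workers. Theorem 1 gives the result. ∎

*Corollary 2.* Apart from the constraint $\pi_{ij}\ge0$, Appendix A uses the sign of the rewards in only two places. One is Step 3, which is not needed here. The other is Step 4, where the rewards of workers other than $i$ and $j$ are dropped, and for $N=2$ there are no such workers.

Thus $\pi_1=\pi_{12}$ and $\pi_2=\pi_{21}$ satisfy the first two lines of (2). The direct mechanism described after Proposition 1 implements $q$. ∎

### F. Proof of Theorem 3

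(a) Take a sequence $\tau\to\infty$ that attains the upper limit, and construct the limit of Appendix A. Lemma 1 makes no assumption about the assignment. Let $\Gamma(u)$ be the sum, over all workers $i$, of the expected cost of $b_i(u,\theta_i)$. In a contest, costs depend only on a worker's own message and type, so the expected total cost converges to $\int_0^1\Gamma(u)\,du$.

Let $V(u)=\sum_i\mathbb E[V_i(\theta_i,u)]\ge0$. Average (6) over types, sum over the workers, and group the rewards by pairs. This gives
$$V'(u)\le\binom N2Bu^{N-2}-(N-1)u^{N-2}\,\Gamma(u)\quad\text{for almost every }u.$$
Divide by $u^{N-2}$ and integrate by parts over $[a,1]$:
$$\begin{aligned}(N-1)\int_a^1\Big(\frac{NB}2-\Gamma(u)\Big)du&\ge V(1)-\frac{V(a)}{a^{N-2}}+(N-2)\int_a^1\frac{V(u)}{u^{N-1}}\,du\\&\ge-\frac{V(a)}{a^{N-2}}.\end{aligned}$$
Since $V(a)=O(a^{N-1})$, letting $a\to0$ proves (a).

(b) Concavity and the condition on marginal revenue give
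$$U(N_1)\le U(N)-\frac{2c}N(N-N_1).$$
By (a), $\limsup\frac{2c}N\mathbb E[N_1]\le B$. Hence the upper limit of the profit is at most $U(N)-2c$.

Conversely, apply the construction of Appendix C with $\pi_{ij}=c$ to the rule that hires everybody. When somebody quits, let the other workers still perform the task, as Step 2 allows. The mechanism is then a contest. It respects $2c+\varepsilon$, and $\Pr[N_1=N]\to1$. Its profit therefore converges to $U(N)-2c-\varepsilon$, and $\varepsilon>0$ is arbitrary. ∎
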